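\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[3]{\mathcal{NN}\{#1,\,#2;\ \R^{#3}\to\R^{#3}\}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1}: #2\par\smallskip}

\title{Repeated Compositions of a Single ReLU Block\\ of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how narrow a fixed-size ReLU block $g$ can be if
$\cL_2\circ g^{\circ r}\circ\cL_1$, with $\cL_1$ and $\cL_2$ affine, is to
approximate a continuous function $f$ on $[0,1]^d$ at the optimal rate
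$O(\omega_f(r^{-1/d}))$. Zhang, Lu, and Zhao obtained this rate with width
$69d+48$ in $L^p$ and width $4^{d+5}d$ in the uniform norm. Huang, Pang, and Ye
recently lowered the width to $d+42$. We prove that in $L^p$, $1\le p<\infty$,
the answer is exactly $\max\{d,2\}$. Narrower networks are not dense even when
their layers are untied, so neither weight sharing nor the rate costs any width.
In the uniform norm we obtain width $d+2$, which is within one neuron of the
minimum. If $g$ must be a single ReLU layer, width $d+5$ suffices in both norms.
\end{abstract}

\section{Introduction}\label{sec:intro}

A network that applies one block many times can gain accuracy without gaining
parameters. The dependence of its error on the number of repetitions is now well
understood. Much less is known about how small the block can be. Existing
constructions keep the input in $d$ or more neurons and spend further neurons on
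a stored description of the target, a decoder, and the output. This paper shows
that in $L^p$ none of these further neurons is needed when $d\ge2$, and that two
are enough in the uniform norm.

Following \cite{ZLZ}, let $\nn{N}{L}{m}$ be the set of maps $\R^m\to\R^m$
computed by ReLU networks with at most $L$ hidden layers of at most $N$ neurons
each. We call $N$ the width and $L$ the depth. A repeated-composition network
(RCNet) is a function $\cL_2\circ g^{\circ r}\circ\cL_1$, where $g^{\circ r}$ is
the $r$-th iterate of such a map and $\cL_1:\R^d\to\R^m$, $\cL_2:\R^m\to\R$ are
affine. We write $\sigma(t)=\max\{t,0\}$ and
\[
\omega_f(t)=\sup\{|f(x)-f(y)|:\ x,y\in[0,1]^d,\ \|x-y\|_2\le t\}.
\]
Zhang, Lu, and Zhao \cite{ZLZ} proved that RCNets whose block size depends only
on $d$ achieve the error $O(\sqrt d\,\omega_f(r^{-1/d}))$. Our first theorem
achieves this error at the smallest possible width. Throughout, $C$ is an
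absolute constant.

\begin{theorem}\label{thm:Lp}
Let $m=\max\{d,2\}$. For every $f\in C([0,1]^d)$, $r\in\N^+$, and
$p\in[1,\infty)$, there are $g\in\nn{m}{10m+530}{m}$ and affine maps
$\cL_1,\cL_2$ with
\[
\|\cL_2\circ g^{\circ r}\circ\cL_1-f\|_{L^p([0,1]^d)}
\le C\sqrt d\,\omega_f(r^{-1/d}).
\]
\end{theorem}

This determines the width threshold of RCNets in $L^p$. It equals the threshold
found by Kim, Min, and Park \cite{KMP} for networks with untied layers.

\begin{corollary}\label{cor:min}
Let $p\in[1,\infty)$ and fix $L\ge10\max\{d,2\}+530$. The RCNets whose block has
width $N$ and depth $L$ are dense in $L^p([0,1]^d)$ if and only if
$N\ge\max\{d,2\}$.
\end{corollary}

Sufficiency follows from Theorem~\ref{thm:Lp}, since continuous functions are
dense in $L^p$. Necessity is known \cite{KMP}, and the argument is short. Let
$f(x)=\|x-x_0\|_2$, where $x_0$ is the center of the cube, and let $B$ be the
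ball of radius $1/16$ about $x_0$. A network $\phi$ of width less than $d$ is
constant along some unit direction $e$. As $f(x+e/4)-f(x)\ge1/8$ on $B$, we get
$\|\phi-f\|_{L^p}\ge|B|^{1/p}/16$. If $d=N=1$, every network is monotone, and $f$
is not an $L^p$ limit of monotone functions.

In the uniform norm, width $d+1$ is necessary even without weight sharing
\cite{HS}. One more neuron gives the full rate with weight sharing.

\begin{theorem}\label{thm:unif}
For every $f\in C([0,1]^d)$ and $r\in\N^+$, there are
$g\in\nn{d+2}{22d+27}{d+1}$ and affine maps $\cL_1,\cL_2$ with
\begin{equation}\label{eq:unif}
|\cL_2\circ g^{\circ r}\circ\cL_1(x)-f(x)|\le C\sqrt d\,\omega_f(r^{-1/d})
\qquad\text{for all }x\in[0,1]^d.
\end{equation}
\end{theorem}

Both blocks have depth $O(d)$. At most three further neurons reduce the depth to
one.

\begin{theorem}\label{thm:layer}
Let $m=d+4$ for even $d$ and $m=d+5$ for odd $d$. There is a matrix
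$W\in\Z^{m\times m}$, depending only on $d$, with the following property. For
every $f\in C([0,1]^d)$ and $r\in\N^+$, there are $b\in\R^m$ and affine maps
$\cL_1,\cL_2$ such that \eqref{eq:unif} holds for $g(z)=\sigma(Wz+b)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Blocks that attain the error $O(r^{-1/d})$ for Lipschitz targets.}
\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & norm & width & depth\\
\midrule
Zhang, Lu, and Zhao \cite{ZLZ} & $L^p$ & $69d+48$ & $5$\\
Zhang, Lu, and Zhao \cite{ZLZ} & uniform & $4^{d+5}d$ & $2d+3$\\
Liang and Chen \cite{LC} (ReLU readout) & uniform & $108d+42$
 & $8+\lceil\log_2d\rceil$\\
Huang, Pang, and Ye \cite{HPY} (one network for all $r$) & uniform & $d+42$ & $1$\\
\midrule
Theorem~\ref{thm:Lp} & $L^p$ & $\max\{d,2\}$ & $O(d)$\\
Theorem~\ref{thm:unif} & uniform & $d+2$ & $O(d)$\\
Theorem~\ref{thm:layer} & uniform & $d+4$ or $d+5$ & $1$\\
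\bottomrule
\end{tabular}
\end{table}

If $f$ is H\"older continuous of order $\alpha\in(0,1]$, all three errors are
$O(r^{-\alpha/d})$. This order is optimal for blocks of fixed size
\cite{LC,HPY}. Table~\ref{tab} compares the sizes of the blocks. As in
\cite{ZLZ}, our parameters may depend on both $f$ and $r$, and arithmetic is
exact. We have not optimized $C$, which is larger than the constant in
\cite{ZLZ}. We do not decide whether the uniform threshold is $d+1$ or $d+2$.

Section~\ref{sec:related} relates these results to earlier work.
Section~\ref{sec:ideas} explains the constructions and states four propositions
on which they rest. Section~\ref{sec:conclusion} concludes. The theorems are
proved in Appendix~\ref{app:main}, and the propositions in
Appendices~\ref{app:wall}--\ref{app:orthant}.

\section{Related Work}\label{sec:related}

We first discuss shared blocks, then narrow networks, and finally the techniques
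that we borrow.

\subsection{Approximation with Shared Parameters}

The RCNet model and its rate come from \cite{ZLZ}. Liang and Chen \cite{LC} allow
$J$ blocks and $T$ calls, and prove that the optimal uniform error for Lipschitz
targets has order $(JT)^{-1/d}$. Abadie, Hutter, and B\"olcskei \cite{AHB} show
that one recurrent network, chosen once for a continuous function on an interval,
can converge to it as time passes.

The closest work is that of Huang, Pang, and Ye \cite{HPY}. For scalar $f$, their
Theorem~2 gives one ReLU layer of width $d+42$ whose error at every time $r$ is
$O_d(\max\{1,\|f\|_\infty\}h+\omega_f(h))$, where $h=(1+r)^{-1/d}$. Without a
rate, they also obtain width $3d+4$. Their networks do not depend on $r$, and
they treat higher smoothness as well. We claim neither feature. For a single
layer chosen anew for each tolerance, their Theorem~3 bounds the least universal
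width by $\min\{d+42,3d+4\}$. Theorem~\ref{thm:layer} lowers this bound for every
$d$ and keeps the rate. They also show that a fixed layer of width two converges
to $x^2$ at only countably many points. This is consistent with
Theorem~\ref{thm:Lp}, whose block is deeper and varies with $r$.

\subsection{Narrow Networks}

For untied ReLU networks with scalar output on the cube, the minimal universal
width is $d+1$ in the uniform norm \cite{HS} and $\max\{d,2\}$ in $L^p$
\cite{KMP}; see also \cite{PYLS}. These constructions use fresh parameters in each
layer, so their parameter count grows with the accuracy. Our blocks have a number
of parameters that depends only on $d$. Unrolling Theorem~\ref{thm:Lp} also gives
an explicit depth bound at the minimal width: depth $O_d(\eps^{-d})$ suffices for
$L^p$ error $\eps$ on $1$-Lipschitz targets. Iterated narrow networks have been
studied as models of computation in \cite{BCW}.

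\subsection{Techniques from Earlier Constructions}

Reading a table or a program from the digits of a real number is classical
\cite{SS,BMM}. Quantizing $f$ along a padded enumeration of a grid, so that only
bounded increments are stored, follows \cite{SYZ,ZLZ}; see also \cite{Y}. The view
of a narrow layer as a projection onto a half-space is used in \cite{PYLS,KMP}.
Computing successive minima with one spare neuron is the max-min string of
\cite{HS}. A rotating array of registers driven by a digit stream, which we use
for Theorem~\ref{thm:layer}, appears in \cite{HPY}. Proposition~\ref{prop:orthant}
is a formula for the standard piecewise linear interpolant on the Kuhn
triangulation. Our contribution is a way to run such computations without neurons
reserved for them.

\section{Ideas for Proving Theorems~\ref{thm:Lp}, \ref{thm:unif},
and \ref{thm:layer}}\label{sec:ideas}

A \emph{hinge} on $\R^m$ is a map $z\mapsto z+\sigma(\ell(z))v$, where $\ell$ is a
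nonconstant affine function and $v\in\R^m$. It is a \emph{cut} if
$\nabla\ell\cdot v=-1$. A cut projects the half-space $\{\ell>0\}$ onto its
boundary, and it costs one layer of width $m$. The difficulty at width $d$ is that
the input already fills every neuron, so a nonlinear operation destroys a dimension
wherever it acts. The first two steps below deal with this. The third concerns the
uniform norm.

\step{1}{Finding the cell of the input.}

A linear map slowly expands the first coordinate and quickly contracts the second.
When the first coordinate reaches the wall $\{z_1=1\}$, it is discarded. Its
arrival time survives in the order of magnitude of the second coordinate. We then
shift the coordinates and send the point through the same linear map again. After
$d$ passes, the cell containing $x$ is recorded exactly as $8^{-j}$ for an integer
$j$. The next proposition lets us compute on the wall without disturbing points
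that have not reached it. Call a map $u\mapsto u+\varphi(u)v$, with $\varphi$
affine, \emph{elementary}.

\begin{proposition}\label{prop:wall}
Let $m\ge2$, and let $P\subset\{z\in\R^m:z_1<1\}$ be compact. Let
$Q_1,\dots,Q_J\subset\R^{m-1}$ be compact sets whose first coordinates lie in
pairwise disjoint intervals. Let $F_i$ be a composition of $k_i$ elementary maps of
$\R^{m-1}$. Then some composition of at most $8\sum_i(k_i+3)$ cuts of $\R^m$ fixes
every point of $P$ and maps $(1,u)$ to $(1,F_i(u))$ for all $i$ and $u\in Q_i$.
\end{proposition}

\step{2}{Using elapsed time as the accumulator.}

We must now turn $j$ into a partial sum of stored increments. For $m=2$ the wall is
a line, and the stored digits occupy its only coordinate. We therefore record the
sum as a delay. Each digit holds the orbit back by a prescribed number of steps,
and afterwards the orbit moves at unit speed. Its position at the common final time
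reveals the sum.

\begin{proposition}\label{prop:timer}
There is a function $\psi:(-\infty,0)\to(-\infty,0)$, affine on each interval of a
partition into $15$ intervals, with the following property. For any
$\theta_1,\dots,\theta_N\in\{0,1,2,3\}$ there is $c\in\R$ such that, for
$1\le j\le N$, the orbit $q_t=\psi^{\circ t}(c+4\cdot8^{-j})$ satisfies
$-t-6\le q_t<0$ for all $t\ge0$, and
\[
q_t=-6-(t-T_j)\qquad\text{for }t\ge T_j:=N+1+\sum_{i=j+1}^N\theta_i.
\]
\end{proposition}

\step{3}{Storing the program and the output in one coordinate.}

Step 1 fails near cell boundaries. For the uniform norm we instead let all inputs
run the same program, and keep the output $y$ as a tiny perturbation of the number
that stores the program. This has two consequences. The program cannot read $y$,
and reading one digit multiplies $y$ by the base $\lambda$.

An \emph{assignment of size $k$} is a map of $\R^d\times\R$ of the form
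\[
(z,y)\mapsto(z,y)+\sigma\big(\min\{\ell_1(z),\dots,\ell_k(z)\}\big)v,
\qquad v\in\R^{d+1},
\]
where the $\ell_i$ are affine, possibly constant, and independent of $y$. An
\emph{instruction} is a composition of assignments, possibly empty. Its size is the
sum of their sizes.

\begin{proposition}\label{prop:program}
Let $I_1,\dots,I_J$ be instructions of total size $s$, let $\lambda=3J+1$, and let
$j_1,\dots,j_T\in\{1,\dots,J\}$. For $z$ in a compact set $Z\subset\R^d$, put
\[
(z^*,y^*)=(\lambda I_{j_T})\circ\cdots\circ(\lambda I_{j_1})(z,0).
\]
There is $c\in\R$ such that, for every sufficiently small $\eta>0$, some continuous
map $G:\R^{d+1}\to\R^{d+1}$ has these properties.
\begin{enumerate}
\item[(i)] For $z\in Z$, we have $G^{\circ T}(z,c)=(z^*,\eta y^*)$ with
$|\eta y^*|\le1$, and the last coordinate of $G^{\circ t}(z,c)$ is at least $2$ for
$0\le t<T$.
\item[(ii)] $G$ fixes every point whose last coordinate is at most $1$.
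\item[(iii)] On any given compact set, $G$ agrees with a member of
$\nn{d+2}{3s+3J+4d}{d+1}$.
\end{enumerate}
\end{proposition}

The repeated factor $\lambda$ is harmless for positively homogeneous instructions,
but it makes fixed translations useless. We flatten the first input coordinate until
it is nearly constant on the inputs still being processed. It then serves as a unit
of length, and translations become shears. With these, the program adds up shifted
copies of
\[
\rho(u)=\sigma\big(\min\{1,u_1,\dots,u_n\}\big),\qquad u\in\R^n.
\]
The single layer of Theorem~\ref{thm:layer} produces the same functions as
increments of a running maximum. Below, $\one=(1,\dots,1)$, and two grid points are
neighbors if they differ by a standard basis vector.

\begin{proposition}\label{prop:orthant}
For every $h:\{0,\dots,K\}^n\to\Z$ there are integers $b_\alpha$,
$\alpha\in\{0,\dots,K\}^n$, depending linearly on $h$, such that
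$H(u)=\sum_\alpha b_\alpha\,\rho(u-\alpha+\one)$ has these properties.
\begin{enumerate}
\item[(i)] $|H|\le\max|h|$ on $\R^n$.
\item[(ii)] For $u\in[0,K]^n$, $H(u)$ is a convex combination of values $h(\beta)$
with $\|\beta-u\|_\infty\le1$.
\item[(iii)] $|b_\alpha|\le2^n$ if $|h|\le1$. The same bound holds if $h(0)=0$ and
$h$ changes by at most $1$ between neighbors.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

One repeated ReLU block of width $\max\{d,2\}$ attains the optimal RCNet rate in
$L^p$, and no narrower network is dense. In the uniform norm the least width is
$d+1$ or $d+2$, and for a single repeated layer it lies between $d+1$ and $d+5$.
Closing these two gaps remains open, as does the least width when one network must
serve all $r$. Our constructions use real parameters whose precision grows with
$r$. They concern expressive power and make no claim about training or numerical
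stability.

\appendix

\section{Proofs of Theorems~\ref{thm:Lp}, \ref{thm:unif},
and \ref{thm:layer}}\label{app:main}

In this section we take Propositions~\ref{prop:wall}--\ref{prop:orthant} as given.

\subsection{Notation and Preliminaries}

The standard basis vectors are $e_i$. The notation $z_i\leftarrow a$ denotes the map
that replaces the coordinate $z_i$ by $a$ and keeps the others. Lists of such maps
are executed in the order written.

\begin{lemma}\label{lem:realize}
On any compact subset of $\R^m$, a cut agrees with a member of $\nn{m}{1}{m}$, and a
map $z\mapsto z+\sigma(\min\{\ell_1(z),\dots,\ell_k(z)\})v$ with affine $\ell_i$
agrees with a member of $\nn{m+1}{k}{m}$.
\end{lemma}

\begin{proof}
For a cut, choose affine coordinates $w$ in which $w_1=-\ell$ and $w_2,\dots,w_m$
are constant along $v$ and positive on the compact set. There the cut is
$w\mapsto\sigma(w)$. For the second map, let $m$ neurons carry $z$, shifted to be
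positive. The partial minima satisfy $a_1=\ell_1$ and
$a_i=\ell_i-\sigma(\ell_i-a_{i-1})$. One more neuron per layer therefore gives
$a_2,\dots,a_k$ and finally $\sigma(a_k)$.
\end{proof}

Under composition the depths add, the width does not grow, and affine maps cost no
layer.

We may assume that $f$ is nonconstant and $f(0)=0$. For each theorem we prove the
following statement:
\begin{equation}\label{eq:goal}
\text{if $K\in\N^+$ and $r\ge(288K)^d$, the error can be made at most $4\eps$, where }
\eps=\omega_f(2\sqrt d/K)>0.
\end{equation}
To see that this suffices, take $K=\lfloor r^{1/d}/288\rfloor$ and recall that
$\omega_f(st)\le\lceil s\rceil\omega_f(t)$. If $K\ge1$, then
$2\sqrt d/K\le1152\sqrt d\,r^{-1/d}$. If $K=0$, the choice $\cL_2=0$ has error at
most $\omega_f(\sqrt d)\le\omega_f(288\sqrt d\,r^{-1/d})$.

\subsection{Proof of Theorem~\ref{thm:Lp} with Propositions~\ref{prop:wall}
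and \ref{prop:timer}}

\step{1}{Cells and digits.}

Put $n=2K$. Define an increasing bijection $u:[0,1]\to[0,\frac12]$ by
$8^{-u(t)}=1-(1-8^{-1/2})t$. Its inverse has derivative less than $4$. Hence the
open boxes
\[
\Omega_\beta=\{x:\ \beta_i-1<n\,u(x_i)<\beta_i\text{ for all }i\},
\qquad\beta\in\{1,\dots,K\}^d,
\]
have sides at most $2/K$. They cover the cube up to a null set. Let $x_\beta$ be the
upper corner of $\Omega_\beta$, and let $Y_\beta=\lfloor f(x_\beta)/\eps\rfloor$.
Then
\begin{equation}\label{eq:Y}
|Y_\beta-Y_{\beta'}|\le\|\beta-\beta'\|_\infty,
\qquad|f-\eps Y_\beta|\le2\eps\ \text{ on }\Omega_\beta.
\end{equation}
For each $\beta$ define
\[
k_0=0,\qquad k_i=nk_{i-1}+\beta_i,\qquad j(\beta)=k_d,\qquad
S(\beta)=k_1+\dots+k_d.
\]
With $D=1+n+\dots+n^{d-1}$ and $N=KD\le n^d$, we have
\begin{equation}\label{eq:k}
D\le j(\beta)\le N,\qquad S(\beta)\le2N,\qquad k_i\le(D-1)/2\quad(i<d).
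\end{equation}

Suppose that $\beta$ precedes $\beta'$ lexicographically, and put
$\Delta_i=k_i(\beta')-k_i(\beta)$. The first nonzero $\Delta_i$ is positive. If
$\Delta_{i-1}\ge1$, then $\Delta_i\ge n\Delta_{i-1}-(K-1)\ge(K+1)\Delta_{i-1}$.
Consequently
\[
1\le\Delta_d\le S(\beta')-S(\beta)\le2\Delta_d.
\]
Also $\|\beta-\beta'\|_\infty\le\Delta_d$: equality holds if only the last entries
differ, and otherwise $\Delta_d>K$. So the integers $h(\beta)=S(\beta)+Y_\beta$
satisfy
\[
0\le h(\beta')-h(\beta)\le3\big(j(\beta')-j(\beta)\big).
\]
Let $h^*=h(K\one)$, and note that $j(K\one)=N$. For each lexicographically
consecutive pair, spread the increment of $h$ over the indices in
$(j(\beta),j(\beta')]$. This gives $\theta_1,\dots,\theta_N\in\{0,1,2,3\}$ with
$\sum_{i>j(\beta)}\theta_i=h^*-h(\beta)$ for every $\beta$. Take $c$ and $T_j$ from
Proposition~\ref{prop:timer}. Then
\begin{equation}\label{eq:time}
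S(\beta)+T_{j(\beta)}=N+1+h^*-Y_\beta,\qquad S(\beta)+T_{j(\beta)}\le6N+1\le r.
\end{equation}

\step{2}{A discontinuous model of the block.}

Let $A(z)=(8^{1/n}z_1,\,z_2/8,\,z_3,\dots,z_m)$. Writing $a=A(z)$, define
\[
G(z)=\begin{cases}
a,&a_1<1,\\
(a_2,\dots,a_m,1),&a_1\ge1,\ a_2>8^{-D},\\
(1,\,c+4a_2,\,a_3,\dots,a_m),&a_1\ge1,\ 0<a_2\le8^{-D},\\
(1,\,\psi(8a_2),\,a_3,\dots,a_m),&a_1\ge1,\ a_2<0.
\end{cases}
\]
The case $a_2=0$ will not occur. Put $u_i=u(x_i)$ for $i\le d$ and $u_i=0$ for
$i>d$. The map $\cL_1(x)=(8^{-u_1},\dots,8^{-u_m})$ is affine by the definition of
$u$.

Let $x\in\Omega_\beta$. We claim that, for $1\le i\le d$, the orbit of $\cL_1(x)$
after $k_1+\dots+k_{i-1}$ steps is at
\[
\big(8^{-k_{i-1}-u_i},\ 8^{-u_{i+1}},\ \dots,\ 8^{-u_{i+m-1}}\big).
\]
This holds for $i=1$. From this state, $a_1\ge1$ first occurs in step number
$\lceil n(k_{i-1}+u_i)\rceil=k_i$, and then $a_2=8^{-k_i-u_{i+1}}$. If $i<d$, then
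$k_i+u_{i+1}\le D/2$ by \eqref{eq:k}. The second case applies and gives the claim
for $i+1$.

For $i=d$ we have $a_2=8^{-j(\beta)}\le8^{-D}$, so the third case applies. At time
$S(\beta)$ the first two coordinates are thus $1$ and $c+4\cdot8^{-j(\beta)}$. From
then on the fourth case applies, and the second coordinate follows $\psi$. By
Proposition~\ref{prop:timer} and \eqref{eq:time}, its value at time $r$ is
$N+h^*-r-5-Y_\beta$. With $\cL_2(z)=\eps(N+h^*-r-5-z_2)$ we obtain
\begin{equation}\label{eq:model}
\cL_2\circ G^{\circ r}\circ\cL_1=\eps Y_\beta\quad\text{on }\Omega_\beta.
\end{equation}
All these states lie in the box $B=[-r-6,1]^m$, which also contains
$\cL_1([0,1]^d)$.

\step{3}{Realizing the model at width $m$.}

Choose compact sets $E_\beta\subset\Omega_\beta$, and consider the first $r$ steps of
the orbits that start in $\cL_1(E_\beta)$. The last three cases of $G$ consist of
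$17$ affine branches, selected by disjoint intervals for $a_2$. The branch used at a
given time depends only on $\beta$. Hence the points $a$ met in the first case form a
compact set $P\subset\{a_1<1\}$. Likewise, the points $(a_2,\dots,a_m)$ met in the
other branches form compact sets $Q_1,\dots,Q_{17}$.

On the set belonging to the second case, prescribe the map
\[
(a_2,\dots,a_m)\mapsto(a_3,\dots,a_m,2-a_2).
\]
It consists of $a_2\leftarrow2-a_2$ and $m-2$ transpositions, hence of $m-1$
elementary maps. On each of the other $16$ sets, prescribe the elementary map
$a_2\leftarrow c+4a_2$ or the relevant branch of $a_2\leftarrow\psi(8a_2)$.
Proposition~\ref{prop:wall} gives a composition $\Psi$ of at most $8m+528$ cuts.
Define two more cuts,
\[
\Pi(z)=z-\sigma(z_1-1)e_1,\qquad\Gamma(z)=z-\sigma(z_m-1)(e_1+e_m).
\]
Then $\Gamma\circ\Psi\circ\Pi\circ A=G$ along the chosen orbits. Indeed, $\Pi$ fixes
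$P$ and sets $a_1$ to $1$ in all other cases. In the second case $a_2<1$, so
\[
\Gamma(1,a_3,\dots,a_m,2-a_2)=(a_2,a_3,\dots,a_m,1).
\]
In the remaining cases the last coordinate is at most $1$, and $\Gamma$ does nothing.

Finally, append $2m$ cuts that clip each coordinate to $[-r-6,1]$. By
Lemma~\ref{lem:realize}, the resulting map agrees on $B$ with some
$g\in\nn{m}{10m+530}{m}$, and $g(B)\subset B$. By \eqref{eq:Y} and \eqref{eq:model},
the error of $\cL_2\circ g^{\circ r}\circ\cL_1$ is at most $2\eps$ on
$\bigcup_\beta E_\beta$. Elsewhere it is at most $\max_B|\cL_2|+\|f\|_\infty$, which
does not depend on the sets $E_\beta$. Choosing these sets to omit sufficiently little
measure makes the $L^p$ error at most $3\eps$. This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:unif} with Propositions~\ref{prop:program}
and \ref{prop:orthant}}

From now on let $Y_\beta=\lfloor f(\beta/K)/\eps\rfloor$ for
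$\beta\in\{0,\dots,K\}^d$. Then $Y_0=0$, neighboring values differ by at most $1$,
and
\begin{equation}\label{eq:Y2}
|f(x)-\eps Y_\beta|\le2\eps\qquad\text{whenever }\|\beta-Kx\|_\infty\le2.
\end{equation}
Steps 1--3 treat $d\ge2$, with $x=(x_1,x')$. Step 4 treats $d=1$.

\step{1}{The instructions.}

On $\{0,\dots,K\}^{d-1}$ put $h_0(\alpha)=Y_{(0,\alpha)}$ and
$h_k(\alpha)=Y_{(k,\alpha)}-Y_{(k-1,\alpha)}$ for $1\le k\le K$.
Proposition~\ref{prop:orthant} gives functions $H_k$ with coefficients
$|b_{k,\alpha}|\le2^{d-1}$, and $|H_k|\le1$ for $k\ge1$. For $\kappa\in(0,1)$, to be
chosen later, define
\[
\varphi(s)=s-(1-\kappa)\sigma(s-1),\qquad
\nu(s)=\varphi\big(\varphi^{-1}(s)-1\big),\qquad
\Lambda=2K+1+(2+2^{d-1})(K+1)^{d-1}.
\]
Here $\varphi^{-1}(s)=s+(\kappa^{-1}-1)\sigma(s-1)$. We use $J=2d+4$ instructions,
with $\lambda=3J+1$. They are the identity and
\[
\begin{array}{lll}
\text{move:}&z_i\leftarrow z_i\pm\sigma(z_1),\quad2\le i\le d&\text{(size $1$)},\\
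\text{add:}&y\leftarrow y\pm\sigma(\min\{z_1,\dots,z_d\})&\text{(size $d$)},\\
\text{scale:}&z_1\leftarrow\lambda^{\pm\Lambda}z_1&\text{(size $2$)},\\
\text{advance:}&z_1\leftarrow\lambda^K\nu(\lambda^{-K}z_1)&\text{(size $3$)}.
\end{array}
\]
A scale instruction treats the positive and the negative half-line in turn. The total
size is $4d+5$, so the depth in Proposition~\ref{prop:program} is $22d+27$.

\step{2}{The program.}

After $t$ steps, write the state as $\lambda^t(\hat z,\hat y)$. Every instruction
except advance is positively homogeneous, so it acts on $(\hat z,\hat y)$ exactly as
written. An advance executed after $t$ steps acts as
$\hat z_1\leftarrow\lambda^{K-t}\nu(\lambda^{t-K}\hat z_1)$.

Start from $z=(\varphi(Kx_1+2),\,Kx'+\one)$, which is affine in $x$ on the cube. The
program has rounds $k=0,\dots,K$ of $\Lambda$ steps each. Round $k$ has three parts.
\begin{enumerate}
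\item Scale $k$ times by $\lambda^{-\Lambda}$, apply the identity $K-k$ times, advance
once, and scale $k$ times by $\lambda^{\Lambda}$. The advance comes after $k\Lambda+K$
steps, so the net effect is $\hat z_1\leftarrow\nu(\hat z_1)$. By induction, $\hat z_1$
now equals $a_k:=\varphi(Kx_1+1-k)$.
\item Let $\alpha$ follow a closed walk from $0$ through all of $\{0,\dots,K\}^{d-1}$.
Going around a spanning tree takes at most $2(K+1)^{d-1}$ steps. Use moves to maintain
$(\hat z_2,\dots,\hat z_d)=Kx'+\one-\sigma(a_k)\alpha$. At the first visit to $\alpha$,
add $|b_{k,\alpha}|$ times with the sign of $b_{k,\alpha}$.
\item Apply the identity until the round has $\Lambda$ steps.
\end{enumerate}
The program does not depend on $x$. Since $d\ge2$, its length is
$T=(K+1)\Lambda\le(4+2^{d-1})(K+1)^d\le r$.

\step{3}{The error.}

Round $k$ leaves $\hat y$ unchanged if $a_k\le0$. If $a_k>0$, it adds
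\begin{equation}\label{eq:round}
\sum_\alpha b_{k,\alpha}\,a_k\,\rho\Big(\frac{Kx'+\one}{a_k}-\alpha\Big)
=a_kH_k\Big(\frac{Kx'+\one}{a_k}-\one\Big).
\end{equation}
Let $l=\lfloor Kx_1\rfloor$. Rounds $k>l+1$ add nothing. Round $l+1$, if it exists, has
$0\le a_k<1$ and changes $\hat y$ by at most $1$. For $k\le l$ we have
$1\le a_k\le1+\kappa K$. The functions $H_k$ are continuous and independent of $\kappa$.
For small $\kappa$, \eqref{eq:round} is therefore within $1/(K+1)$ of $H_k(Kx')$,
uniformly in $x$ and $k\le l$. At the end of the program,
\[
\Big|\hat y-\sum_{k=0}^lH_k(Kx')\Big|\le2.
\]
Now $\sum_{k\le l}h_k=Y_{(l,\cdot)}$. By linearity and
Proposition~\ref{prop:orthant}(ii), the displayed sum is a convex combination of values
$Y_\beta$ with $\|\beta-Kx\|_\infty\le1$. Thus $|\eps\hat y-f(x)|\le4\eps$ by
\eqref{eq:Y2}.

Take $c$, $\eta$, and $G$ from Proposition~\ref{prop:program}. Let $\cL_1(x)=(z,c)$ and
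$\cL_2(z,w)=\eps\lambda^{-T}w/\eta$. The orbit is stationary after time $T$, so
$\cL_2\circ G^{\circ r}\circ\cL_1=\eps\hat y$. Let $g$ realize $G$ on the compact set
formed by the states at times $0,\dots,r$. This proves \eqref{eq:goal} for $d\ge2$.

\step{4}{The case $d=1$.}

Here the rescaling in Step 2 would take too long. We compute the answer as a ratio
instead, and divide at the end. Use $\lambda=10$ and the three instructions
\[
y\leftarrow y+s\,\sigma(z),\quad z\leftarrow z+\sigma\big(\tfrac{z+1}{10}-z\big)
\qquad(s=-1,0,1).
\]
With subscripts now denoting time, and $z_0=-Kx$, the states satisfy
\[
z_{t+1}=\max\{10z_t,\ z_t+1\},\qquad y_{t+1}=10\big(y_t+s_t\sigma(z_t)\big).
\]
Put $Y_{K+1}=Y_K$ and $T=2K+1$. Choose $s_t=Y_t-Y_{t+1}$ for $0\le t\le K$, and $s_t=1$
for $K<t<T$.

The first time with $z_t\ge1/9$ is $l=\lceil Kx+1/9\rceil\in\{1,\dots,K+1\}$. The number
$10^{T-t}\sigma(z_t)$ equals $z_T$ for $t\ge l$, lies in $[0,z_T]$ for $t=l-1$, and
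vanishes for smaller $t$. Hence $z_T\ge1/9$ and
\[
R:=y_T/z_T=\bar Y-Y_K+K\in[0,2K],
\]
where $\bar Y$ is a convex combination of $Y_{l-1}$ and $Y_l$. By \eqref{eq:Y2},
$|\eps\bar Y-f(x)|\le2\eps$.

Apply Proposition~\ref{prop:program} with $\eta$ so small that also $\eta z_T\le1/r$ for
all $x$. Let $E$ be the map of $(z,w)\in\R^2$ given by
\[
w\leftarrow w-\sigma(\min\{\eta z,\ 2-w\}),\qquad
w\leftarrow w-\sigma(\min\{1,\ -9w/\eta\}).
\]
It fixes $\{w\ge2\}$ and never increases $w$. With $S=r-T+1\ge2K+1$, properties (i) and
(ii) give
\[
(E\circ G)^{\circ r}(z_0,c)=E^{\circ S}(z_T,\ \eta z_TR).
\]
In each of these $S$ applications of $E$, the first map subtracts $\eta z_T$. The second
map subtracts $0$ in the first $\lfloor R\rfloor$ applications, some $\vartheta\in[0,1]$
in the next one, and $1$ in all later ones. The final value of $w$ thus satisfies
\[
w+S-R=\big(\lfloor R\rfloor+1-R\big)-\vartheta-\eta z_T(S-R)\in[-2,1].
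\]
So $\cL_1(x)=(-Kx,c)$ and $\cL_2(z,w)=\eps(w+S+Y_K-K)$ give error at most $4\eps$. By
(iii) and Lemma~\ref{lem:realize}, $E\circ G$ is realized on the relevant compact set
with width $3$ and depth at most $35$.\qed

\subsection{Proof of Theorem~\ref{thm:layer} with Proposition~\ref{prop:orthant}}

Let $n\ge3$ be the odd number among $d+1$ and $d+2$, so that $m=n+3$. Apply
Proposition~\ref{prop:orthant} in dimension $d$ to $h(\beta)=Y_\beta$. Then
$|b_\alpha|\le2^d$, and $|\eps H(Kx)-f(x)|\le2\eps$ by \eqref{eq:Y2}. It suffices to
compute $2H(Kx)$ exactly.

\step{1}{Writing $H$ in terms of a running maximum.}

Put $\xi_0=0$ and $\xi_i=-Kx_{\min\{i,d\}}$ for $1\le i<n$. For
$a=(a_0,\dots,a_{n-1})\in\Z^n$, let $\Phi(a)=\max_i(\xi_i+a_i)$. \emph{Move $i$} replaces
$a$ by $a+e_i$, and its \emph{gain} is $\Phi(a+e_i)-\Phi(a)$. The gain depends only on
the class of $a$ modulo $\Z\one$. Identify a grid point $\alpha$ with the class given by
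$a_i-a_0=\alpha_{\min\{i,d\}}$ for $1\le i<n$. The gain of move $0$ there is
\[
\max\big\{1,\max_i(\alpha_i-Kx_i)\big\}-\max\big\{0,\max_i(\alpha_i-Kx_i)\big\}
=\rho(Kx-\alpha+\one).
\]

Neighboring grid points differ modulo $\Z\one$ by a vector of zeros and ones, so at most
$n$ moves lead from either to the other. Take a closed walk from $0$ through the whole
grid with at most $2(K+1)^d$ steps. At the first visit to $\alpha$, insert $|b_\alpha|$
copies of the cycle of moves $0,1,\dots,n-1$, and mark move $0$ in each copy. Perform the
whole list twice. Give each marked move the sign of its $b_\alpha$ in both passes, and
give every other move opposite signs in the two passes. The signed gains sum to $2H(Kx)$.

Allot $2n$ consecutive times to each move. Since $n$ is odd, such a window contains a time
$t$ with any prescribed residue $i$ modulo $n$ and any prescribed sign $(-1)^{r-t}$. Put
$s_t=1$ at the time matching the move and its sign, and $s_t=0$ at all other times in
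$\{1,\dots,r\}$. There is enough time, because
\[
4n^2(2+2^d)(K+1)^d\le(288K)^d\le r.
\]
Define $X_t=\xi_{t\bmod n}$ for $-n<t\le0$, and $X_t=X_{t-n}+s_t$ for $1\le t\le r$. Then
$M_t=\max_{t'\le t}X_{t'}$ is the value of $\Phi$ after the moves made up to time $t$.
Therefore
\begin{equation}\label{eq:alt}
\sum_{t=1}^r(-1)^{r-t}(M_t-M_{t-1})=2H(Kx).
\end{equation}

\step{2}{The layer.}

Put $\delta_t=X_t-X_{t-1}$ and $\mu_t=M_t-X_t$. Since all $\xi_i\le0=\xi_0$, we have
$\mu_0=0$. Moreover,
\begin{equation}\label{eq:rec}
\delta_{t+1}=s_{t+1}-(\delta_t+\dots+\delta_{t-n+2}),\qquad
\mu_{t+1}=\sigma(\mu_t-\delta_{t+1}).
\end{equation}
Define $v_0=0$ and $v_{t+1}=\delta_{t+1}-v_t-2\mu_t$. Then
$v_{t+1}+\mu_{t+1}=-(v_t+\mu_t)+M_{t+1}-M_t$, so $v_r+\mu_r=2H(Kx)$ by \eqref{eq:alt}.

To store the bits, set $c_{r+1}=0$ and work backwards. Let $c_t=1+(c_{t+1}+1)/3\in[1,2]$ if
$s_t=1$, and $c_t=-(c_{t+1}+1)/3\in[-1,0]$ if $s_t=0$. Then
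\begin{equation}\label{eq:code}
c_{t+1}=3\sigma(c_t-1)+3\sigma(-c_t)-1,\qquad s_t=c_t-\sigma(c_t-1)+\sigma(-c_t).
\end{equation}
The state at time $t$ is the vector
\[
\big(\delta_t,\dots,\delta_{t-n+3},\ \ \delta_{t-n+2}-c_{t+1},\ \ v_t,\ \ \mu_t,\ \
\sigma(c_{t+1}-1),\ \ \sigma(-c_{t+1})\big)\in\R^{n+3}.
\]
By \eqref{eq:rec} and \eqref{eq:code}, both $\delta_{t+1}$ and $c_{t+2}$ are affine
functions of this state. Indeed, $c_{t+1}$ and $\delta_{t-n+2}$ enter the linear terms of
$\delta_{t+1}$ only through their stored difference. So the first $n$ entries of the next
state are affine in the current state, and the last three are ReLUs of affine functions.
All coefficients are integers that depend only on $d$.

Add to the first $n$ entries a constant that makes them nonnegative for all $x\in[0,1]^d$
and $t\le r$. This changes only the bias, and the update becomes $z\mapsto\sigma(Wz+b)$.
The initial state is affine in $x$, and $\eps(v_r+\mu_r)/2$ is affine in the final state.
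This proves \eqref{eq:goal}.\qed

\section{Proof of Proposition~\ref{prop:wall}}\label{app:wall}

The proof rests on a lemma about hinges.

\begin{lemma}\label{lem:switch}
For $Q_i$, $F_i$, and $k_i$ as in Proposition~\ref{prop:wall}, some composition of at most
$4\sum_i(k_i+3)$ hinges of $\R^{m-1}$ agrees with $F_i$ on $Q_i$ for every $i$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:wall} with Lemma~\ref{lem:switch}}

Use the coordinates $(a,u)$, where $a=1-z_1$ and $u=(z_2,\dots,z_m)$. It suffices to realize
each hinge $u\mapsto u+\sigma(\ell(u))v$ on $\{a=0\}$ by two cuts that fix $P$. Since $a$ has
a positive lower bound on $P$, there is $M$ with $\ell(u)-Ma<0$ on $P$. Since $\ell$ is
nonconstant, there is $v_0$ with $\nabla\ell\cdot v_0=-M-1$. The maps
\[
(a,u)\mapsto(a,u)+\sigma\big(\ell(u)-Ma\big)(-1,v_0),\qquad
(a,u)\mapsto(a,u)+\sigma(-a)(1,v-v_0)
\]
are cuts, and both fix $P$. With $s=\sigma(\ell(u))$, they send $(0,u)$ first to
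$(-s,u+sv_0)$ and then to $(0,u+sv)$.\qed

\subsection{Proof of Lemma~\ref{lem:switch}}

\step{1}{One elementary map.}

Let $U$ and $V$ be compact, with $\max_Uu_1<\min_Vu_1$, and let $E(u)=u+\varphi(u)v$ be
elementary. We show that at most four hinges fix $U$ and act on $V$ as $E$. After a
translation, $u_1<0$ on $U$ and $u_1\ge\gamma>0$ on $V$.

If $v_1=0$, apply $u\mapsto u+\sigma(Ru_1+\varphi(u))v$ and then
$u\mapsto u-\sigma(Ru_1)v$, with $R$ large.

If $v_1\ne0$, change coordinates linearly, keeping $u_1$, so that $v$ is parallel to $e_1$.
Then $E$ is $u_1\leftarrow\alpha u_1+\chi$, where $\alpha\in\R$ and $\chi$ is affine in the
other coordinates. Apply
\begin{align*}
u_1&\leftarrow u_1+\tfrac R\gamma\,\sigma(u_1),\\
u_1&\leftarrow u_1-\tfrac R{R+\gamma}\,\sigma(u_1-R-\gamma),\\
u_1&\leftarrow u_1-(1+\alpha)\,\sigma(u_1-R),\\
u_1&\leftarrow u_1-\sigma(2u_1-R-\chi).
\end{align*}
For large $R$ these hinges fix $U$. On $V$, a first coordinate $s$ becomes in turn
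$(R+\gamma)s/\gamma$, $R+s$, $R-\alpha s$, and $\alpha s+\chi$.

\step{2}{A composition of elementary maps.}

Let $\tau_R$ be translation by $Re_1$. If $F=E_k\circ\dots\circ E_1$ with elementary factors
and $b\in\R$, then
\[
\tau_b\circ F=\tau_{b-R}\circ(\tau_RE_k\tau_{-R})\circ\dots\circ(\tau_RE_1\tau_{-R})\circ\tau_R.
\]
All $k+2$ factors on the right are elementary. For large $R$, the current image of $V$ lies
strictly to the right of $U$ before each factor is applied. By Step 1, at most $4(k+2)$ hinges
fix $U$ and act on $V$ as $\tau_b\circ F$.

\step{3}{Several sets.}

Discard empty sets, order $Q_1,\dots,Q_J$ from left to right, and take $M$ large. For
$i=J,\dots,1$, use Step 2 to apply $\tau_{-(J+1-i)M}\circ F_i$ to $Q_i$ while fixing all other
current sets. This is allowed because $Q_i$ is the rightmost set when its turn comes.
Afterwards the images are again separated and ordered from left to right.

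Translate the image of $Q_J$ by $-Me_1$, then the images of $Q_{J-1}$ and $Q_J$ together, and
so on. After $J-1$ such translations, the map on every $Q_i$ is $\tau_{-JM}\circ F_i$. Finally,
translate all sets by $JMe_1$. By Step 1, with $U$ empty the last time, these translations cost
at most $4J$ hinges.\qed

\section{Proof of Proposition~\ref{prop:timer}}\label{app:timer}

For $w\in[0,1)$, let $e=\lfloor8w\rfloor$ be its leading octal digit, and let $w'=8w-e$. Define
\[
\psi(w-1)=\begin{cases}w'-1,&e\le3,\\w'-2,&e\ge4,\end{cases}\qquad
\psi(w-2)=\begin{cases}w'-2-e,&e\le3,\\-6,&e\ge4.\end{cases}
\]
Also put $\psi(q)=q+1$ on $[-5,-2)$ and $\psi(q)=q-1$ on $(-\infty,-5)$. This gives $8+5+1+1=15$
affine pieces. Take
\[
c=-1+\sum_{i=1}^N\theta_i8^{-i}+4\cdot8^{-N-1}.
\]
The octal digits of $q_0+1$ are $\theta_1,\dots,\theta_N,4$, except that digit $j$ is
$\theta_j+4$.

The first $j$ steps remove the first $j$ digits and bring the orbit to $[-2,-1)$. Each digit
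$\theta_i$ with $j<i\le N$ then takes one step to remove, followed by $\theta_i$ unit steps back
to $[-2,-1)$. The last digit sends the orbit to $-6$ in one step. Hence $q_{T_j}=-6$, and every
later step subtracts $1$. Before time $T_j$ the orbit stays in $[-5,0)$.\qed

\section{Proof of Proposition~\ref{prop:program}}\label{app:program}

Set $c_T=0$ and $c_{t-1}=3j_t+c_t/\lambda$, and take $c=c_0$. By backward induction,
$0\le c_t\le\lambda$ and $c_{t-1}\in[3j_t,3j_t+1]$. All intermediate states of the program,
including those inside an instruction, are bounded uniformly over $Z$. Let $\eta$ be so small that
$|\eta y|\le1/2$ at all of them. If $(z_t,y_t)$ is the state after $t$ steps, we arrange that
\begin{equation}\label{eq:inv}
G^{\circ t}(z,c)=(z_t,\ c_t+\eta y_t),\qquad0\le t\le T.
\end{equation}

Call the last coordinate $w$. While instruction $j$ is being executed, $w$ is to lie in
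$W_j=[3j-\frac12,3j+\frac32]$. For $M\ge2$, define the gates
\[
\gamma_j^-=M(w-3j+1),\qquad\gamma_j^+=M(3j+2-w).
\]
Both are at least $M/2$ on $W_j$. At each point of any other $W_i$, and whenever $w\le1$, one of
them is negative. The map $G$ consists of three groups of maps.

First, for $j=1,\dots,J$, replace each assignment of $I_j$, with direction $v=(v_z,v_y)$, by
\[
(z,w)\mapsto(z,w)+\sigma\big(\min\{\ell_1(z),\dots,\ell_k(z),\gamma_j^-,\gamma_j^+\}\big)
(v_z,\eta v_y).
\]
Suppose that \eqref{eq:inv} holds at time $t-1$. For large $M$, these maps execute $I_{j_t}$ and
nothing else, since $w=c_{t-1}+\eta y$ remains in $W_{j_t}$ throughout.

Second, for $i=1,\dots,d$, apply
\[
z_i\leftarrow z_i+(\lambda-1)\sigma(\min\{z_i,M(w-1)\}),\qquad
z_i\leftarrow z_i-(\lambda-1)\sigma(\min\{-z_i,M(w-1)\}).
\]
For large $M$, this multiplies $z$ by $\lambda$.

Third, for $j=2,\dots,J$, apply $w\leftarrow w-3(j-1)\sigma(\min\{1,\gamma_j^-,\gamma_j^+\})$.
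This translates $W_{j_t}$ onto $W_1$. Then apply
\[
w\leftarrow w+(\lambda-1)\sigma(w-1),\qquad w\leftarrow w-(2\lambda+1)\sigma(\min\{1,w-1\}),
\]
which acts on $W_1$ as $w\mapsto\lambda(w-3)$. So the third group sends $c_{t-1}+\eta y$ to
$c_t+\eta\lambda y$.

This proves \eqref{eq:inv} by induction, and (i) follows. Every map listed fixes $\{w\le1\}$, which
gives (ii). By Lemma~\ref{lem:realize}, the three groups have width $d+2$ and depths at most $3s$,
$4d$, and $3J$, which gives (iii).\qed

\section{Proof of Proposition~\ref{prop:orthant}}\label{app:orthant}

Extend $h$ by zero to multi-indices with an entry equal to $-1$, and put
\[
b_\alpha=\sum_{e\in\{0,1\}^n}(-1)^{\|e\|_1}h(\alpha-e).
\]
Telescoping in each coordinate gives $\sum_{\alpha\le\beta}b_\alpha=h(\beta)$ for
$\beta\in\{-1,\dots,K\}^n$, where the inequality is coordinatewise. The number
$\rho(u-\alpha+\one)$ is the measure of $\{s\in[0,1]:\alpha\le u+s\one\}$. Therefore
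\[
H(u)=\int_0^1h(\beta(s))\,ds,
\]
where $\beta_i(s)$ is $\lfloor u_i+s\rfloor$ truncated to $[-1,K]$. This proves (i) and (ii).

The first part of (iii) is immediate. For the second, $b_0=h(0)=0$. If $\alpha_i\ge1$, pair the terms
of $b_\alpha$ that differ only in coordinate $i$. Each pair either vanishes or is a difference of
neighboring values, so $|b_\alpha|\le2^{n-1}$.\qed

\end{document}
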